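\documentclass[10pt,a4paper]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Zd}{\mathbb Z}
\newcommand{\Ck}{\mathcal C_{k,\ell}}
\newcommand{\eu}{\mathrm e}

\begin{document}

\title{Loops can reveal the origin of an epidemic after it has ended}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the zero patient of a SIR epidemic with known parameters can be found from its final state, i.e.\ from the set of nodes that were ever infected. On trees, and on any network if recovery takes exactly one step, the posterior is uniform on this set up to a constant factor. We prove that loops and random recovery times together change the answer. On regular cactus networks, with loops of any fixed length and any transmission and recovery probabilities in $(0,1)$, the expected rank of the origin stays bounded as the size of the outbreak grows. For infinite outbreaks on these networks we give a necessary and sufficient condition for the origin to be localizable; it holds just above the epidemic threshold and fails at high transmission. The expected rank is also bounded for long outbreaks on $\Zd^d$, $d\ge2$, when transmission is weak, and we construct planar periodic lattices on which infinite outbreaks reveal their origin. The Bethe approximation behind Belief Propagation misses this concentration. For late observations on a cactus it gives the origin of an outbreak of size $n$ an average weight $O(1/n)$, while the exact average weight is bounded away from zero.
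\end{abstract}

\maketitle

An outbreak is often investigated only when it is over. A serological survey then tells who was infected, but neither when nor by whom, and there is no active front from which to trace the contagion back. It is natural to ask whether such a final state still points to the zero patient, at least in the susceptible-infected-recovered (SIR) model.

Most of what is known concerns epidemics that are still spreading. On regular trees their origin can be located with bounded error \cite{shah,khim,zhu}. For general networks, Lokhov \emph{et al.} \cite{lokhov} approximate the likelihood by dynamic message passing. Altarelli \emph{et al.} \cite{altarelli} derived Belief Propagation (BP) equations that are exact on trees, keep the random recovery times as variables, and allow the age of the epidemic to be unknown. Later work mapped the feasibility of inference on random graphs \cite{ghio,braunstein} and on lattices \cite{antulov}; see \cite{review} for a review. Loops usually enter this literature as an obstacle, either to computing the posterior or to identification itself \cite{gnn}. The closest rigorous result is due to Brandenberger, Devroye and Goh \cite{bdg}, who studied Galton--Watson trees with $n$ nodes, the natural model of a finished outbreak without loops. They showed that the posterior of the root depends only on degrees, and that for a large class of offspring laws the best guess succeeds with probability of order $1/n$. An analogous question for the trace of a random walk is treated in \cite{goenka}. Finally, random recovery times are known to break the equivalence between SIR and bond percolation \cite{kenah,hiraoka}. We are not aware of any use of this fact to find the origin.

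In this Letter we show that, when recovery times are random, a loop of recovered nodes can carry a noisy record of the direction in which the infection crossed it. On cactus networks, and on lattices in the regimes specified below, these records add up and confine the origin to a region whose size does not grow with the outbreak. We also prove an inequality, valid on every graph, that limits how much of this effect the Bethe likelihood of Ref.~\cite{altarelli} can reproduce.

\paragraph*{The final state of the SIR model.}
We use the discrete-time model of Ref.~\cite{altarelli} on a graph $G$ of bounded degree, with a single origin $o$, transmission probability $0<\lambda<1$ and recovery probability $0<\mu\le1$. The graph and the parameters are known. A node $v$ stays infectious for $g_v+1$ steps, where $\Pb(g_v=g)=\mu(1-\mu)^g$, so its \emph{transmissibility} is
\begin{equation}
p_v=1-(1-\lambda)^{g_v+1}\in[\lambda,1).
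\end{equation}
Replace each edge by two opposite arcs. Given the independent variables $p_v$, open each arc leaving $v$ independently with probability $p_v$. The final state is the set $A$ of nodes reached from $o$ along open arcs \cite{kuulasmaa}. We observe $A$ exactly, and nothing else. We write $G[A]$ for the induced subgraph, and \emph{loop} means cycle.

Let $\Pb_i$ be the law of $A$ when the origin is $i$. For finite $A$ let $L_i=\Pb_i(A)$ be the likelihood and $\pi_i=L_i/\sum_jL_j$ the posterior for a flat prior. The rank of the origin is the number of nodes $j$ with $L_j\ge L_o$. Both are controlled by
\begin{equation}
H=\sum_{j\in A}\sqrt{L_j/L_o},\qquad\text{since}\qquad \mathrm{rank}(o)\le H,\quad \pi_o\ge H^{-2}.
\label{eq:H}
\end{equation}

\paragraph*{Two cases without memory.}
Let $a_v$ and $b_v$ be the numbers of neighbors of $v$ inside and outside $A$. The mean transmissibility of a node with $a$ given arcs open and $b$ given arcs closed is
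\begin{equation}
\theta(a,b)=\frac{\E[p^{a+1}(1-p)^b]}{\E[p^{a}(1-p)^b]}\in[\lambda,1).
\end{equation}
For $\mu<1$ the variable $p$ is not constant, so $\theta$ is strictly increasing in $a$ and strictly decreasing in $b$.

\begin{proposition}\label{prop}
Let $A$ be finite and connected, and $i,j\in A$. (i) If $\mu=1$, then $L_j=L_i$. (ii) If some path from $i$ to $j$ in $G[A]$ has no node on a loop of $G[A]$, then $L_j\ge\lambda L_i$.
\end{proposition}

Both parts are essentially known. For $\mu=1$ each edge is tested at most once, so $A$ is a bond percolation cluster \cite{grassberger}. In (ii) each node $v$ of the path contributes a factor $\E[p^{a_v-1}(1-p)^{b_v}]$, with one more power of $p$ at the origin, and the rest of $A$ contributes equally to $L_i$ and $L_j$. Hence $L_j/L_i=\theta(a_j-1,b_j)/\theta(a_i-1,b_i)$, as in \cite{bdg}. So if $\mu=1$ or $G[A]$ is a tree, then $\pi_i\le1/(\lambda|A|)$ for all $i$, and every ranking has posterior mean rank at least $\lambda|A|/2$.

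\paragraph*{The bias of a loop.}
Select some bridges of $G[A]$ and call them \emph{links}. Removing them splits $G[A]$ into components, and a \emph{piece} is a component together with its incident links. An \emph{entry} of a piece $B$ is one of its nodes or links. For an entry $x$, let $W(B,x)$ be the probability that all of $B$ is reached from $x$ within $B$, the arcs leaving $B$ along links other than $x$ are open, and the arcs from $B$ to nodes outside $A$ are closed. Different pieces involve independent variables, so
\begin{equation}
L_i=\prod_BW(B,x_B),
\label{eq:product}
\end{equation}
where $x_B=i$ for the piece containing $i$, and otherwise $x_B$ is the link leading towards $i$. We call $B$ \emph{biased} if it has links $e,f$ with $W(B,e)\ne W(B,f)$.

Bias comes from a simple identity. Fix the transmissibilities on a loop whose nodes are numbered cyclically. The probability that its node $u$ infects the whole loop is
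\begin{equation}
R_u=(1+\sigma p_u)\prod_rp_r,\qquad \sigma=\sum_r\frac{1-p_r}{p_rp_{r+1}}.
\label{eq:loop}
\end{equation}
Entering at $u$ and leaving at $v$ has weight $p_vR_u$, and $p_vR_u-p_uR_v=(p_v-p_u)\prod_rp_r$. The infection is therefore more likely to have gone round the loop towards the more infectious node. Transmissibilities are hidden, but the numbers $a_v,b_v$ give partial information on them. For $\mu<1$ this produces biased pieces (Appendix~\ref{app:bias}).

\paragraph*{Finite outbreaks.}
For $k\ge2$ and $\ell\ge3$, the regular cactus $\Ck$ is the infinite connected graph in which every node lies on $k$ edge-disjoint loops of length $\ell$ and there are no other loops. It is the local limit of random networks built from loops, which for $\ell=3$ are a standard model of clustering \cite{newman}.

\begin{theorem}\label{thm:finite}
Let $G=\Ck$ and $0<\lambda,\mu<1$. There is a finite $C=C(k,\ell,\lambda,\mu)$ such that $\E\big[H\,\big|\,|A|=n\big]\le C$ for every $n$.
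\end{theorem}

The proof is in Appendix~\ref{app:finite}. By \eqref{eq:H}, whatever the size of the outbreak, the expected rank of the origin is at most $C$. The $K$ most likely nodes contain it with probability at least $1-C/K$, and its mean posterior weight is at least $C^{-2}$. On the tree of the same degree, or on the same cactus with $\mu=1$, the expected rank is of order $n$. Since $\ell$ is arbitrary, the effect occurs on graphs that look like trees up to any prescribed radius. For each $n$ only a ball around $o$ is involved, so the same constant applies to the random networks above in the limit of many nodes.

\paragraph*{Infinite outbreaks.}
The cactus is a Cayley graph of the free product of $k$ cyclic groups of order $\ell$, and we call the elements of this group translations. We say that the origin is \emph{localizable} if some measurable rule $\Phi$, commuting with translations, assigns to almost every infinite outbreak a finite nonempty set of nodes $\Phi(A)$. In that case a neighborhood of $\Phi(A)$ of large fixed radius contains the origin with conditional probability as close to one as we wish.

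On the cactus we take as links the edges of $G[A]$ whose loop contains no third node of $A$. The links of a piece are oriented towards it. For an oriented edge $e=(u,v)$, let $Q_e$ be the law of the piece containing $v$, finite or not, when the outbreak starts at $u$ and $e$ is conditioned to be a link. Define
\begin{equation}
h=\sum_{f\ne e}\int\sqrt{dQ_e\,dQ_f},
\label{eq:h}
\end{equation}
where $f$ runs over oriented edges. Without bias, $h$ would be the mean number $m$ of outgoing links of a piece, which equals one at the epidemic threshold $\lambda_c$.

\begin{theorem}\label{thm:infinite}
Let $G=\Ck$, $0<\mu<1$ and $\lambda_c<\lambda<1$. The origin is localizable if and only if $h\le1$. This condition holds for all $\lambda$ in a nonempty interval $(\lambda_c,\lambda_1)$, and it fails when $2(k-1)\lambda^{2\ell}>1$.
\end{theorem}

There is thus a phase in which the epidemic can spread without bound and its final state still marks where it began. The phase is absent on regular trees and for $\mu=1$ (Appendix~\ref{app:infinite}). Square roots play a similar role in nonunimodular percolation \cite{hutchcroft} and in searching a tree with noisy pointers \cite{advice}.

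\paragraph*{Lattices.}
The effect does not require the loops of $G$ to be arranged in a tree. On $\Zd^d$, define the \emph{length} of $A$ as the number of values taken by the first coordinate on $A$.

\begin{theorem}\label{thm:lattice}
Let $0<\lambda,\mu<1$. (i) For each $d\ge2$ there is $\varepsilon_d>0$ such that, if $G=\Zd^d$ and $\lambda/\mu\le\varepsilon_d$, then $\sup_n\E[H\mid A\text{ has length }n]<\infty$. (ii) There is an undirected planar $\Zd^2$-periodic graph, depending on $\lambda$ and $\mu$, on which outbreaks are infinite with positive probability and the origin is localizable.
\end{theorem}

In (ii) the bias is amplified until the epidemic has a preferred direction, although all contacts are symmetric and all nodes have the same parameters (Appendix~\ref{app:lattice}).

\paragraph*{Belief Propagation.}
Consider the observation that at time $T$ the nodes of a finite set $A$ are recovered and all others are susceptible. Ref.~\cite{altarelli} writes its probability as the partition function of a factor graph, and suggests fixing the seed and comparing Bethe free energies. Only $A$ and its neighbors matter, and times beyond $T$ can be merged into one value. Let $-\log Z_i^T$ be the global minimum of the Bethe free energy with seed $i$. Set $Z_i=\lim_{T\to\infty}Z_i^T$ and $\pi_i^{\rm B}=Z_i/\sum_jZ_j$. If $G[A]$ is a tree, then $Z_i=L_i$. Otherwise, let $r_i$ be the least number of nodes in a connected subgraph of $G[A]$ that contains $i$ and a loop.

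\begin{theorem}\label{thm:bethe}
For any $G$, any finite connected $A$ containing a loop, and all $i,j\in A$,
\begin{equation}
Z_i\le\frac{\eu\,r_i}{\lambda^2}\,Z_j,\qquad\text{hence}\qquad\pi_i^{\rm B}\le\frac{\eu\,r_i}{\lambda^2|A|}.
\label{eq:bethe}
\end{equation}
In the setting of Theorem~\ref{thm:finite}, $\E\big[\pi_o^{\rm B}\,\big|\,|A|=n\big]=O(1/n)$, whereas $\E\big[\pi_o\,\big|\,|A|=n\big]\ge C^{-2}$.
\end{theorem}

The Bethe approximation describes epidemics on large covers of the network. There the infection can run along unrolled loops, and almost no seed is needed to explain the observation (Appendix~\ref{app:bethe}).

\paragraph*{Conclusions.}
Neither loops nor random recovery times alone allow the origin of a large outbreak to be read from its final state. Together they can, and the Bethe posterior of the origin can then be too small by a factor of the order of the outbreak size. These results are asymptotic. We have not estimated the constants, and a single piece may be only weakly biased: the ratio is $24/23$ in an example of Appendix~\ref{app:bias}. We have not shown that $h\le1$ defines a single interval of $\lambda$. Nor have we treated all subcritical parameters on $\Zd^d$, or outbreaks that cover a positive fraction of a finite network. Theorem~\ref{thm:bethe} concerns the weights at the Bethe optimum, and makes no claim about their order or about other fixed points of BP.

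\appendix

\section{Biased pieces}\label{app:bias}

To prove \eqref{eq:loop}, number the loop $0,\dots,\ell-1$ with $u=0$, and let $\Pi=\prod_rp_r$. Suppose that the open run $0\to1\to\cdots$ stops at $r\le\ell-2$. The other nodes must then be reached in the opposite direction, and the total probability is $p_0\Pi(1-p_r)/(p_rp_{r+1})$. The run reaches $\ell-1$ with probability
\[
\Pi/p_{\ell-1}=\Pi+p_0\Pi(1-p_{\ell-1})/(p_{\ell-1}p_0).
\]
Summing gives \eqref{eq:loop}. In the rest of this appendix $\mu<1$.

\subsection*{A single loop}
Let $B$ contain exactly one loop, and let its links $e,f$ lead to this loop at distinct nodes $u,v$. A node $w$ off the loop contributes $\E[p^{a_w-1}(1-p)^{b_w}]$ to both $W(B,e)$ and $W(B,f)$. The loop contributes
\[
\E\Big[\frac{R_u}{p_u}\prod_{w\in\text{loop}}p_w^{a_w-2}(1-p_w)^{b_w}\Big]
\]
to $W(B,e)$. Since $R_u/p_u=\Pi(\sigma+1/p_u)$, the difference $W(B,e)-W(B,f)$ is a positive multiple of
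\[
\frac1{\theta(a_u-2,b_u)}-\frac1{\theta(a_v-2,b_v)}.
\]
On a regular graph this is positive if $a_u=3$ and $a_v=4$.

On $\Ck$ with $\ell\ge4$, take a full loop with a link at $u$, add the two neighbors of $v$ in a second loop, and attach a link to one of them. On $\Zd^d$, take the nodes
\[
(0,0),\ u=(1,0),\ (1,1),\ (2,1),\ v=(2,0),\ (2,-1),\ (3,0)
\]
of a coordinate plane, with links to $(-1,0)$ and $(4,0)$. Both pieces are biased.

\subsection*{Two triangles}
For $\ell=3$ take two triangles $uu'w$ and $wv'v$, with links $e$ at $u$ and $f$ at $v$, and a third link at $u'$. The first triangle has $R_u=p_u[p_u+(1-p_u)(p_w+p_{u'})]$, and similarly for the other triangle and the other entries. Put $b=2k-4$. Apart from the two square brackets, the expectations defining $W(B,e)$ and $W(B,f)$ contain the same factors. These are $p(1-p)^{b+1}$ for each of $u,u',v$, then $(1-p)^{b+2}$ for $v'$, and $p(1-p)^b$ for $w$.

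Absorb these factors into the laws of the transmissibilities. Then $p_u,p_{u'},p_v$ have mean $\alpha=\theta(1,b+1)$, the variable $p_{v'}$ has mean $\beta=\theta(0,b+2)<\alpha$, and $\xi=p_w$ has mean $\theta(1,b)>\alpha$. With $s=\alpha+\xi-\alpha\xi$, and up to a common positive factor,
\begin{align*}
W(B,e)&\propto\E\big[(s+(1-\alpha)\alpha)\,(s+(1-\xi)\beta)\big],\\
W(B,f)&\propto\E\big[(s+(1-\alpha)\beta)\,(s+(1-\xi)\alpha)\big].
\end{align*}
Because $s$ increases with $\xi$, the difference is
\[
(\alpha-\beta)\,\E[s(\xi-\alpha)]\ge(\alpha-\beta)\,\E[s]\,(\E\xi-\alpha)>0 .
\]
For example, let $k=2$ and $\lambda=\mu\to0$. Then $p$ becomes uniform on $[0,1]$, and the two expectations tend to $1$ and $23/24$.

\section{Branching structure on the cactus}\label{app:branching}

Let $q=\E[1-p]$. A loop entered at $u$ produces the link $(u,v)$ exactly when $u\to v$ is open, the other arc of $u$ in the loop is closed, and the arc of $v$ in the loop that points away from $u$ is closed. This event affects the part of the cactus beyond $v$ only by weighting the law of $p_v$ with $(1-p_v)/q$. Hence, given a piece, the parts of $A$ beyond its outgoing links are independent and have the same law up to symmetry. We call them \emph{branches}. The branch beyond $e$ starts with a piece of law $Q_e$.

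Let $Q_i$ be the law of the piece containing $i$ when $i$ is the origin. A finite piece with $\nu$ links has $Q_e(B)=q^{\nu-2}W(B,e)$ and $Q_i(B)=q^\nu W(B,i)$. Equation \eqref{eq:product} remains true with $Q$ in place of $W$, and a biased piece has $Q_e(B)\ne Q_f(B)$.

Translations act freely, with one orbit of nodes and $2k$ orbits of oriented edges, and all oriented edges are equivalent under automorphisms. Summing over translations gives the mass-transport identities \cite{lyonsperes}
\begin{equation}
\sum_jF(o,j)=\sum_jF(j,o),\qquad\sum_fF(e,f)=\sum_fF(f,e),\qquad\sum_fF(o,f)=2k\sum_jF(j,e).
\label{eq:mtp}
\end{equation}
Here $j$ runs over nodes, $f$ runs over oriented edges, and $F\ge0$ is any function invariant under automorphisms.

\section{Finite outbreaks}\label{app:finite}

We prove Theorem~\ref{thm:finite}. The letters $c,C$ denote positive constants independent of $n$.

\subsection*{Size of a branch}
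Let $X$ be the number of nodes infected from a node of transmissibility $p$ through $k-1$ of its loops, itself included. Set $y_1=\E[pz^X;X<\infty]$ and $y_2=\E[(1-p)z^X;X<\infty]$. A run along a loop that stops after infecting $r$ nodes has weight $w_0=1-p$ or $w_r=py_1^{r-1}y_2$. Splitting as in the proof of \eqref{eq:loop}, one loop has the generating function
\[
F=\sum_{r+r'\le\ell-2}w_rw_{r'}+p\,(y_1+y_2)\Big(y_1^{\ell-2}+\sum_{r=0}^{\ell-2}w_r\,y_1^{\ell-2-r}\Big).
\]
Therefore
\begin{equation}
y_1=z\,\E[pF^{k-1}],\qquad y_2=z\,\E[(1-p)F^{k-1}].
\label{eq:system}
\end{equation}
This polynomial system is nonlinear and has nonnegative coefficients. Each equation involves both unknowns, and the solutions have positive coefficients at all orders $n\ge1$. Under these conditions the Drmota--Lalley--Woods theorem (Theorem VII.6 of \cite{flajolet}) gives $z_c\in(0,\infty)$ and $c_1,c_2>0$ with $[z^n]y_a\sim c_an^{-3/2}z_c^{-n}$.

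The size of a branch has generating function $t(z)=y_2(z)/q$, and $t_c=t(z_c)$ is finite. The piece of the origin can be a single node with one link, so
\begin{equation}
\Pb(|A|=n)\ge c\,n^{-3/2}z_c^{-n}.
\label{eq:lower}
\end{equation}
We also have, for $1\le s\le n$ and $0\le D\le ks$,
\begin{equation}
[z^{n-s}]\,t(z)^D\le C\,s^{5/2}z_c^{s}\,t_c^D\;n^{-3/2}z_c^{-n}.
\label{eq:conv}
\end{equation}
Indeed, the left side equals $z_c^{s-n}t_c^D\,\Pb(Y_1+\dots+Y_D=n-s)$ for independent variables with $\Pb(Y_a=y)\le Cy^{-3/2}$. If $s\ge n/2$, bound this probability by $1\le(2s/n)^{3/2}$. Otherwise some $Y_a$ is at least $n/2D$, and conditioning on the others gives the bound $CD(2D/n)^{3/2}$.

\subsection*{Size of a piece}
Let $\Psi(z,t)=\sum_BQ_e(B)z^{|B|}t^{\nu-1}$, summed over finite pieces. Then $t(z)=\Psi(z,t(z))$. Differentiating gives $\partial_t\Psi(z,t(z))<1$ for $0<z<z_c$, and by monotone convergence
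\begin{equation}
\partial_t\Psi(z_c,t_c)\le1.
\label{eq:critical}
\end{equation}

We claim that $\Psi(z_1,t_c)<\infty$ for some $z_1>z_c$. Links correspond to the term $2w_0w_1=2p(1-p)y_2$ of $F$. Replacing it by $2p(1-p)qt$ turns \eqref{eq:system} into the system for a single piece, whose series solution has $y_2=q\Psi$. At $(z_c,t_c)$ the new system is solved by the old vector $y(z_c)$.

Let $J$ be the Jacobian in $y$ of the right side of \eqref{eq:system}. It is a positive matrix. For $z<z_c$ the identity $y'=Jy'+y/z$ shows that its spectral radius is below one, so the radius is at most one at $z_c$. The Jacobian of the new system is nonnegative, entrywise at most $J$, and different from $J$. By the Perron--Frobenius theorem its spectral radius is below one. The implicit function theorem now gives a positive solution at $(z_1,t_c)$ for some $z_1>z_c$. The series solution is the increasing limit of the iterates from zero, so it is bounded by this solution. This proves the claim.

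The series $\sum_BQ_o(B)z^{|B|}t^\nu$ equals $z\E[F^k]$ with the modified $F$, so it also converges at $(z_1,t_c)$. Since $\nu\le k|B|$, both series remain finite for $z<z_1$ when an additional node or link is marked.

\subsection*{Sum over candidate origins}
For $z<z_1$ define
\[
h(z)=\sum_{f\ne e}\sum_B\sqrt{Q_e(B)Q_f(B)}\;z^{|B|}t_c^{\nu-2}.
\]
Bound the geometric mean by the arithmetic mean and use \eqref{eq:mtp}. This gives $h(z)\le\partial_t\Psi(z,t_c)<\infty$, and the first inequality is strict because a biased piece exists. By \eqref{eq:critical}, $h(z_c)<1$. Fix $z\in(z_c,z_1)$ with $h(z)<1$. The same bound shows that the sums
\begin{gather*}
E_0=\sum_{j,B}\sqrt{Q_o(B)Q_j(B)}\,z^{|B|}t_c^{\nu},\qquad
E_1=\sum_{f,B}\sqrt{Q_o(B)Q_f(B)}\,z^{|B|}t_c^{\nu-1},\\
E_2=\sum_{j,B}\sqrt{Q_e(B)Q_j(B)}\,z^{|B|}t_c^{\nu-1}
\end{gather*}
are finite.

Now $\E[H;|A|=n]=\sum_j\sum_{|A|=n}\sqrt{L_oL_j}$. Decompose $A$ into the chain $\Gamma$ of pieces leading from $o$ to $j$, with $s$ nodes in total, and the $D\le ks$ branches attached to it. Each branch contributes equally to $L_o$ and $L_j$. Each piece of the chain contributes $\sqrt{Q_x(B)Q_{x'}(B)}$, where $x,x'$ are its entries on the sides of $o$ and $j$. Call the product of these factors $w(\Gamma)$. By \eqref{eq:conv} and $s^{5/2}z_c^s\le Cz^s$,
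\begin{align*}
\E[H;|A|=n]&=\sum_\Gamma w(\Gamma)\,[\zeta^{n-s}]\,t(\zeta)^D
\le Cn^{-3/2}z_c^{-n}\sum_\Gamma w(\Gamma)z^st_c^D\\
&=Cn^{-3/2}z_c^{-n}\Big(E_0+\frac{E_1E_2}{1-h(z)}\Big).
\end{align*}
Dividing by \eqref{eq:lower} proves Theorem~\ref{thm:finite}.

\section{Infinite outbreaks}\label{app:infinite}

We prove Theorem~\ref{thm:infinite}. Pieces may now be infinite.

\subsection*{The log-likelihood as a branching random walk}
Explore the outbreak one loop at a time. Given the past, the transmissibility of the node from which we enter the next loop has one of finitely many laws. That loop is therefore a link with conditional probability bounded below. Hence an infinite outbreak almost surely has infinitely many links.

The laws $\Pb_i$ and $\Pb_j$ have the same null sets on $\{i,j\in A\}$. To see this, open both arcs of every edge on a path from $i$ to $j$ in $G[A]$. This leaves $A$ unchanged and makes it the outbreak of either node. Moreover, changing a fixed finite set of arcs maps events of positive probability to events of positive probability. It follows that $Q_x$ and $Q_{x'}$ have the same null sets on the pieces that have both entries.

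For an unoriented edge $e$, let $\Pb_e$ be the law of $A$ obtained by declaring $e$ a link and growing independent branches from its two ends. When $e$ and $f$ are both links, $\Pb_e$ and $\Pb_f$ differ only in the laws of the finitely many pieces between them. So
\[
V(f)=\log\frac{d\Pb_f}{d\Pb_e}(A)
\]
is finite, and is the sum over these pieces of $\log(dQ_{\rm exit}/dQ_{\rm entry})$. Similarly, $\Pb_o$ and $\Pb_e$ have the same null sets on the event that $o\in A$ and $e$ is a link. We may thus work under $\Pb_e$.

On each side of $e$ the links form a Galton--Watson tree, possibly with infinite offspring, and $V$ is a branching random walk on it. The measure
\[
\rho=\E\sum_{\text{children }f}\eu^{V(f)/2}\,\delta_{V(f)}
\]
has total mass $h$. It is symmetric under $V\mapsto-V$ by \eqref{eq:mtp}. It is not concentrated at zero, because a biased piece exists.

\subsection*{The case $h\le1$}
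Let $M_r$ be the sum of $\eu^{V/2}$ over generation $r$ on one side, so that $\E M_r=h^r$. If $h<1$, then $M_r\to0$ almost surely. If $h=1$, then $M_r$ is a martingale, and we use the spine argument of Lyons \cite{lyons}. The martingale tends to zero almost surely if it is almost surely unbounded under the size-biased law. Under that law, $V$ performs a random walk with step law $\rho$ along a distinguished line of descent. A symmetric nondegenerate walk has $\limsup=+\infty$, so again $M_r\to0$.

Each $M_r$ is finite, so only finitely many links have $V\ge0=V(e)$. Thus $V$ attains its maximum on a finite nonempty set of links. By the chain rule this set does not depend on the reference link $e$. Its endpoints define a rule $\Phi$ that commutes with translations.

\subsection*{The case $h>1$}
Retain only the children within a fixed distance of their parent, chosen so that the restricted measure $\rho'$ has mass $h'\in(1,\infty)$. It is still symmetric. Also $\int\eu^{-V/2}d\rho'$ is finite, being the mean number of retained children. The walk $S_r$ with step law $\rho'/h'$ therefore has mean zero. The expected number of retained links of generation $r$ with $V\ge0$ is
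\[
h'^{\,r}\,\E[\eu^{-S_r/2};S_r\ge0]\ge h'^{\,r}\eu^{-\eta r/2}\,\Pb(0\le S_r\le\eta r).
\]
For small $\eta>0$ this tends to infinity, by symmetry and the law of large numbers. Fix $r$ for which it exceeds one. Repeating the selection every $r$ generations gives a supercritical Galton--Watson process, as in \cite{biggins}. So, with positive probability, the branch beyond a link $f$ contains infinitely many links with $V\ge V(f)$. Call such a link good.

At every step of the exploration, the next loop is a good link with conditional probability bounded below. By L\'evy's zero-one law an infinite outbreak almost surely has a good link, and hence $\sum_f\eu^{V(f)}=\infty$.

Let $\Phi$ commute with translations, fix a node $x$ and an integer $K$, and let $\mathcal E=\{x\in\Phi(A),\,|\Phi(A)|\le K\}$. There are $k$ orbits of unoriented edges, so summing over translations gives
\begin{equation}
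kK\ge\sum_f\Pb_f(\mathcal E)\ge\E_e\Big[\mathbf 1_{\mathcal E}\sum_{\text{links }f}\eu^{V(f)}\Big].
\label{eq:noloc}
\end{equation}
Thus $\mathcal E$ is null on infinite outbreaks for all $x$ and $K$, and the origin is not localizable.

The same argument, with nodes in place of links, applies to regular trees and to $\mu=1$. In these cases the proof of Proposition~\ref{prop} gives $d\Pb_j/d\Pb_o\ge\lambda$ for every $j\in A$.

\subsection*{Both phases occur}
Consider a path from $e$ to $f$ that uses one edge in each of $r$ further loops. There are at least $(2(k-1))^r$ choices of $f$. Open all arcs of these $r$ loops and both arcs of $e$ and $f$, and close the four arcs that leave $e$ and $f$ along their own loops. This event has probability at least $q^4\lambda^{4+2\ell r}$, and on it both entries produce the same piece. So $Q_e$ and $Q_f$ dominate a common measure of that mass. Hence $h=\infty$ if $2(k-1)\lambda^{2\ell}>1$.

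Next we show that $m$, the mean number of outgoing links under $Q_e$, is continuous in $\lambda$. Let $N_r(p)$ be the mean number of outgoing links attached $r$ loops beyond an entry node of transmissibility $p$. Then $N_0=2(k-1)p(1-p)q$ and $m=\sum_r\E[(1-p)N_r]/q$. The probability that a node $w$ of the next loop is infected and that this loop is not a link depends on at most one arc of $w$, so it is affine in $p_w$. Therefore the vector $(\E[pN_r],\E[(1-p)N_r])$ is multiplied at each step by a positive $2\times2$ matrix. This matrix is continuous in $\lambda$ and tends to zero as $\lambda\to0$. The series for $m$ converges exactly when its spectral radius is below one, so $m$ is continuous with values in $(0,\infty]$.

Infinite outbreaks have positive probability exactly when the tree of links is supercritical, i.e.\ $m>1$, and this probability is nondecreasing in $\lambda$. We have $m\to0$ as $\lambda\to0$, and $m\ge h=\infty$ near $\lambda=1$. Hence $0<\lambda_c<1$ and $m(\lambda_c)=1$. By \eqref{eq:mtp}, for a fixed biased piece $B$,
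\[
h\le m-\tfrac12\Big(\sqrt{Q_e(B)}-\sqrt{Q_f(B)}\Big)^2 .
\]
The subtracted term is positive and continuous in $\lambda$. So $h<1$ in a neighborhood of $\lambda_c$, which completes the proof.

\section{Lattices}\label{app:lattice}

\subsection{Long outbreaks on $\Zd^d$}
We use a renewal decomposition of the kind known for subcritical percolation \cite{ccc}. A \emph{layer} is a hyperplane on which the first coordinate is constant. Take as links the edges between consecutive layers that each contain a single node of $A$. Then $A$ is a row of pieces. Conversely, any row of pieces with matching links glues into such a set, uniquely up to translation. A piece with $s$ nodes and $w$ layers has no two consecutive singleton layers, so $w\le(2s+1)/3$.

Let $\varepsilon=\lambda/\mu$. Since $p\le\lambda(g+1)$ and $\E(g+1)^a\le a!/\mu^a$, we have $\E p^a\le a!\,\varepsilon^a$. A union bound over spanning trees gives $W(B,x)\le(2d)^{2s}\varepsilon^{s-1}$. Up to translation, the number of pieces with $s$ nodes and two marked entries is at most exponential in $s$. Hence
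\begin{equation}
\sum_{B,x,x'}\sqrt{W(B,x)W(B,x')}\;z^{w(B)}<\infty
\label{eq:gap}
\end{equation}
whenever $z\ge1$ and $C_d\,\varepsilon z^{2/3}<1$, where $C_d$ depends only on $d$. For small $\varepsilon$ this includes $z=3/\varepsilon$.

Summing over pieces with a left link $e$ and a right link $f$, put
\[
\varphi(z)=\sum_BW(B,e)z^{w(B)},\qquad\chi(z)=\sum_B\sqrt{W(B,e)W(B,f)}\,z^{w(B)}.
\]
By reflection, $\varphi$ is unchanged if $e$ is replaced by $f$. For small $\varepsilon$ the one-node piece has weight
\[
\E[p(1-p)^{2d-2}]\ge\frac{\varepsilon}{1+\varepsilon}-4d\varepsilon^2\ge\frac\varepsilon2 .
\]
So $\varphi(z_c)=1$ for some $z_c\le2/\varepsilon$. The biased piece of Appendix~\ref{app:bias} gives $\chi(z_c)<1$. The numbers $z_c^n[z^n](1-\varphi)^{-1}$ form a renewal sequence with finite mean step and an atom at step one. By the renewal theorem they lie between a positive constant and one.

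Restrict to rows in which the origin and the two ends are three distinct one-node pieces. For $n\ge3$ this shows that length $n$ has probability at least
\[
c\,[z^{n-3}](1-\varphi)^{-2}\ge c'\,nz_c^{-n}.
\]
Now expand $\sum_{j,A}\sqrt{L_oL_j}\,z^{\text{length}(A)}$ by \eqref{eq:product}. Set aside the two end pieces and the pieces containing $o$ or $j$. By \eqref{eq:gap} they contribute a series $E(z)$ that converges at $z_c$. The pieces between $o$ and $j$ contribute $(1-\chi)^{-1}$, and those on each outer side contribute $(1-\varphi)^{-1}$. The whole series is thus bounded coefficientwise by $E\,(1-\chi)^{-1}(1-\varphi)^{-2}$, whose $n$th coefficient is at most
\[
(n+1)\,z_c^{-n}\,\frac{E(z_c)}{1-\chi(z_c)}.
\]
Taking the ratio proves Theorem~\ref{thm:lattice}(i), since lengths $1$ and $2$ also have positive probability.

\subsection{A lattice with a preferred direction}
Consider the graph with terminals $s,t$, inner nodes $u,v$ and edges $st,su,ut,uv,vt$. Put $\bar p=\E p$. A node of transmissibility $p$ reaches a given node of its triangle with probability $\kappa(p)=p+p(1-p)\bar p$. Given the transmissibility $p$ of the starting terminal, the graph is crossed from $s$ with probability $p+(1-p)f_1(p)$ and from $t$ with probability $p+(1-p)f_2(p)$, where
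\[
f_1(p)=p\,\E\kappa,\qquad f_2(p)=\bar p\,\kappa(p).
\]
These functions have equal means, and $f_2/f_1$ is strictly decreasing. Hence $\E[(1-p)(f_2-f_1)]>0$. The crossing probability $\alpha$ from $t$, which we call forward, therefore exceeds the crossing probability $\beta$ from $s$.

We amplify the difference in the manner of Moore and Shannon \cite{moore}. Join $r$ copies in series, and join $N=\lceil(\alpha\beta)^{-r/2}\rceil$ such chains in parallel. Whatever the transmissibilities of its two terminals, the result is crossed forward with probability at least $1-(1-\lambda\alpha^{r-1})^N$, and backward with probability at most $N\beta^{r-1}$. Given $\delta>0$, for large $r$ these are at least $1-\delta$ and at most $\delta$.

Replace every edge of $\Zd^2$ by this planar graph, with the forward direction pointing north or east. Given the transmissibilities on $\Zd^2$, different edges are crossed independently. For small $\delta$ the outbreak dominates supercritical oriented percolation \cite{durrett}, so it is infinite with positive probability.

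A self-avoiding path of $n$ steps from $(0,0)$ to a point with $x_1+x_2\le0$ makes at least $n/2$ backward steps. Some such path is crossed with probability at most $4^n\delta^{n/2}$, which is summable for $\delta<1/16$. So $x_1+x_2$ almost surely attains its minimum over $A\cap\Zd^2$ on a finite nonempty set $\Phi(A)$. The same holds for an infinite outbreak started inside a replaced edge, since its trace on $\Zd^2$ is that of the outbreak from one or both terminals. The rule $\Phi$ commutes with translations, which proves Theorem~\ref{thm:lattice}(ii).

\section{Bethe likelihood}\label{app:bethe}

Let $n=|A|$. An $M$-cover of $G[A]$ replaces each node by $M$ copies and each edge by a perfect matching between the copies of its ends. Give each copy of $v$ its $b_v$ arcs to the exterior, and run the epidemic from all $M$ copies of $i$. Let $\Omega_i$ be the event that the exterior arcs are closed and every node is reached. Let $\Omega_i^T\subset\Omega_i$ be the event that, in addition, every node has recovered by time $T$.

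Vontobel's theorem \cite{vontobel} concerns finite factor graphs with finite alphabets and nonnegative factors. It states that the Bethe partition function is the $\limsup$, as $M\to\infty$, of the $M$th root of the average partition function of the $M$-covers. The factor graph of Ref.~\cite{altarelli} is obtained from the contact graph by subdividing edges and attaching trees, so the two graphs have the same covers. The susceptible nodes only force the exterior arcs to be closed. Hence
\begin{equation}
Z_i^T=\limsup_{M\to\infty}\big\langle\Pb(\Omega_i^T)\big\rangle^{1/M},
\label{eq:covers}
\end{equation}
where the brackets average over independent uniform matchings. In particular $Z_i^T$ increases with $T$, so $Z_i$ exists. If $G[A]$ is a tree, every cover is a disjoint union of copies and $Z_i=L_i$.

We use two operations on configurations of arcs. Exchanging the states of two arcs that leave the same node preserves probability. Forcing a fixed set of $a$ arcs open maps any event to one whose probability is at least $\lambda^a$ times as large, because $p\ge\lambda$.

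\subsection*{Removing the seeds}
Let $\Omega_\varnothing$ be the event that the exterior arcs are closed and every node can be assigned an open incoming arc, with no edge used twice. We claim that on every cover
\begin{equation}
\Pb(\Omega_\varnothing)\ge\Big(\frac{\lambda^2}{\eu\,r_i}\Big)^M\Pb(\Omega_i).
\label{eq:remove}
\end{equation}
Take a walk in $G[A]$ on $r_i$ distinct nodes that goes from $i$ to a loop and then circles it forever. For each configuration in $\Omega_i$, choose a spanning forest of open arcs directed away from the $M$ seeds. From each seed, follow the lift of the walk for as long as it follows arcs of the forest. This gives a path $v_0,\dots,v_s$, and we call $v'$ the next node of the lift.

The edge $v_sv'$ is not in the forest in either direction, since $v_s$ is a seed or has parent $v_{s-1}\ne v'$. The $M$ paths lie in different trees. The $M$ edges $v_sv'$ are therefore distinct, because the walk uses each edge in one direction only. The paths are determined by their lengths and have at most $r_iM$ nodes in total. So there are at most $\binom{r_iM}{M}\le(\eu r_i)^M$ possible families, and we restrict to the most probable one.

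At each interior node of each path, exchange the states of the arcs to its predecessor and its successor. Then open $v'\to v_s$ and, if $s>0$, also $v_s\to v_{s-1}$. The paths are now reversed and fed from the nodes $v'$, and the other arcs of the forest are still open. The result lies in $\Omega_\varnothing$. At most $2M$ arcs were forced open, which proves \eqref{eq:remove}.

\subsection*{Inserting new seeds}
Fix $D\ge6$ and let $N=\lfloor M/2D\rfloor$. Call a cover bad if it has $N$ disjoint loops shorter than $D$. A loop of length $a$ is specified by one of boundedly many closed walks in $G[A]$ and by $a$ choices among $M$ copies. Given fewer than $ND$ edges of the cover, another prescribed edge is present with probability at most $2/M$. So bad covers have probability at most $C^N/N!$, with $C=C(D,A)$, and this decays faster than any exponential in $M$. They are negligible in $\langle\Pb(\Omega_i)\rangle$, because opening all inner arcs shows that $\Pb(\Omega_i)\ge c^M$ on every cover.

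Take a cover that is not bad and a configuration in $\Omega_\varnothing$. The assigned arcs form disjoint directed loops with trees growing out of them. There are at most $nM/D+N$ such loops. Delete one arc from each to get a rooted forest. Let $U$ consist of the roots and of the nodes whose depth lies in the least populated residue class modulo $D$. Then $|U|\le3nM/D$, and every node is reached from $U$ in fewer than $D$ steps.

Restrict to the most probable $U$. For each of its nodes, force open a path of fewer than $n$ arcs from a copy of $j$. There are at most $\sum_{a\le3nM/D}\binom{nM}{a}$ sets $U$, and at most $3n^2M/D$ arcs are forced. The total cost is therefore a factor $\eu^{-\eta_DM}$, where $\eta_D\to0$ as $D\to\infty$. Every node is now reached from a copy of $j$ within $D+n$ steps.

Finally, require $g_v\le D$ at every node. A node has finitely many patterns of outgoing arcs, each of positive probability. So this multiplies the probability of each configuration by at least $\eu^{-\eta'_DM}$, where $\eta'_D\to0$. The epidemic then ends by time $T=(D+n+1)(D+1)$. Together with \eqref{eq:covers} and \eqref{eq:remove}, this gives
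\[
Z_j\ge Z_j^T\ge\eu^{-\eta_D-\eta'_D}\frac{\lambda^2}{\eu\,r_i}\limsup_{M\to\infty}\big\langle\Pb(\Omega_i)\big\rangle^{1/M}\ge\eu^{-\eta_D-\eta'_D}\frac{\lambda^2}{\eu\,r_i}Z_i .
\]
Letting $D\to\infty$ proves \eqref{eq:bethe}.

On the cactus, take a shortest path from $o$ to a loop of $G[A]$. By Proposition~\ref{prop}(ii), each of its nodes before the loop contributes at least $\sqrt\lambda$ to $H$. Hence $r_o\le\ell+H/\sqrt\lambda$. If $G[A]$ has no loop, then $\pi_o^{\rm B}=\pi_o\le1/(\lambda n)$. Theorem~\ref{thm:finite} and \eqref{eq:bethe} now give $\E[\pi_o^{\rm B}\mid|A|=n]=O(1/n)$. The bound on $\pi_o$ follows from \eqref{eq:H} and Jensen's inequality. This completes the proof of Theorem~\ref{thm:bethe}.

\end{document}
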